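\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fq}{\mathfrak q}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dett}{\operatorname{det}_2}
\allowdisplaybreaks

\begin{document}

\title{Liquidation Games with Self-Exciting Order Flow beyond Weak Interaction:\\ The Sharp Threshold for Constant Market Parameters}
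\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $N$-player and mean-field liquidation games with self-exciting order flow that Fu, Horst and Xia solved under a weak interaction condition. Suppose that all players trade in a market with constant impact factor $\gamma$, resilience $\rho$ and Hawkes parameters $\alpha\le\beta$. We prove that a unique open-loop equilibrium exists if $(1+1/N)\gamma(\alpha-\rho)\le2\lambda_{\min}$, where $\lambda_{\min}$ is a lower bound on the risk aversions and $1/N=0$ in the mean-field game. The cost coefficients may be random and heterogeneous, and neither the horizon nor the size of the instantaneous impact is restricted. The threshold is sharp for every $N$ and for the mean-field game: above it, existence or uniqueness fails for some instantaneous impact. For random market parameters we give sufficient conditions. If the impact factor is constant, the resilience is deterministic and the players are i.i.d., then existence of a unique mean-field equilibrium already implies that large games have unique equilibria, which converge at rate $N^{-1/2}$.
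\end{abstract}

\section{Introduction}

An investor who closes a large position moves the price against herself. In the model of Almgren and Chriss \cite{AC} the cost of trading fast is instantaneous, while in that of Obizhaeva and Wang \cite{OW} it is transient. Graewe and Horst \cite{GH} treated both effects together, with random coefficients and a terminal liquidation constraint. If several investors trade the same asset, the problem becomes a stochastic game. A mean-field game (MFG) with liquidation constraint was solved by Fu, Graewe, Horst and Popier \cite{FGHP}.

Fu, Horst and Xia \cite{FHX} introduced liquidation games in which the players' orders also trigger child orders through a Hawkes mechanism. Their main theorems state that the associated mean-field FBSDE has a unique solution and that this solution is an equilibrium. They assume weak interaction: both the instantaneous impact $\eta$ and the risk aversion $\lambda$ must dominate the coupling. If the impact factor $\gamma$, the resilience $\rho$, the excitation rate $\alpha$ and its decay rate $\beta$ are constant, their condition forces
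\begin{equation}\label{old}
\lambda_{\min}>\alpha\sqrt{1+\gamma^2}\qquad\text{and}\qquad 4\eta_{\min}\lambda_{\min}>\gamma^2 .
\end{equation}

This paper determines how much of this condition is needed. If the market parameters $\gamma,\rho$ and $\alpha\le\beta$ are constant and common to all players, we prove existence and uniqueness under the single inequality
\begin{equation}\label{new}
\Big(1+\frac1N\Big)\gamma(\alpha-\rho)\le2\lambda_{\min},
\end{equation}
with $1/N=0$ in the MFG. The processes $\eta^i$ and $\lambda^i$ may be random and differ across players. The inequality involves neither $\eta$ nor the horizon. If $\alpha\le\rho$, it holds for arbitrarily large impact, even for risk neutral players. In the $N$-player game the result extends to a common random resilience whose mean is not too large relative to its lower bound.

We then show that \eqref{new} cannot be improved. For constant market parameters, the MFG has a unique equilibrium for every $\eta$ if and only if $\gamma(\alpha-\rho)$ is at most twice the harmonic mean of $\lambda_t$ for almost every $t$. For $N$ players with deterministic risk aversions we obtain a necessary and sufficient matrix inequality, which is \eqref{new} if the risk aversions are equal and constant. For $N\ge2$ the breakdown is caused by the interaction: it sets in while each player's problem is still strictly convex. Sharpness refers to the class of all $\eta$. For a particular $\eta$ the equilibrium may remain unique above the threshold.

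If the market parameters are random and heterogeneous, we only obtain sufficient conditions. Our general criterion is implied by the condition of \cite{FHX}. It shows that a lower bound on $\eta$ is needed only to offset the oscillation of $\gamma$, not its size. We also consider the limit $N\to\infty$ for i.i.d.\ players. We add the rate $N^{-1/2}$ to the convergence theorem of \cite{FHX}, and for constant $\gamma$ and deterministic $\rho$ we require only that the MFG has exactly one equilibrium.

Games with transient impact but without child orders have been solved without smallness conditions by Strehle \cite{St}, Neuman and Vo\ss\ \cite{NV}, Abi Jaber, Neuman and Vo\ss\ \cite{ANV} and Campbell and Nutz \cite{CN}; convergence rates are given in \cite{NV}. These results concern deterministic, nonnegative definite impact kernels. In our model the kernel acting on the expected order flow is not nonnegative definite if $\alpha>\rho$. For a single player, Alfonsi and Blanc \cite{AB} related the absence of price manipulation to a balance between resilience and excitation, and Chen, Horst and Tran \cite{CHT} found that strong feedback can make round trips beneficial. The strict form of \eqref{new} with $N=1$ is a standing assumption in the single-player model of \cite{FHX2}, where in addition $\alpha$ is small or $\lambda=0$. We are not aware of an earlier sharp condition for the games.

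We work on the Hilbert space of round trips. The martingale form of the first order condition is familiar from Bank, Soner and Vo\ss\ \cite{BSV}. Solving a game through coercivity is also a known idea, which goes back to Rosen \cite{Ro} and is used in \cite{St} and by Neuman and Tuschmann \cite{NT}. Fourier analysis of impact kernels appears in \cite{GSS}, and the Fredholm alternative is applied to linear-quadratic MFGs in \cite{FMP}. Our contributions are a sharp lower bound on the cost of a round trip and the converse results. A loss of coercivity does not by itself produce a singular game, because the equilibrium equation is not symmetric. We remove its antisymmetric part by choosing $\eta$ so that the players trade in nested time windows: whoever opens a position first closes it last.

Section \ref{sec:model} describes the games. Existence and uniqueness are proved in Section \ref{sec:ex} and sharpness in Section \ref{sec:sharp}. Section \ref{sec:conv} treats the limit $N\to\infty$, and Section \ref{sec:bench} an explicit example. All references to \cite{FHX} are to the arXiv version of November 2020.

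\medskip
\textbf{Notation.} $L^2$ is the space of progressively measurable, square integrable processes on $[0,T]$, with $\la\xi,\zeta\ra=\E\int_0^T\xi_t^\top\zeta_t\,dt$ and norm $\|\cdot\|$. Its deterministic elements form $L^2(0,T)$. We write $L^{2,-}$ for the processes that are square integrable on $[0,s]$ for each $s<T$, and $\mathbb S^2$ for the continuous adapted processes with square integrable supremum. We put $(I\xi)_t=\int_0^t\xi_s\,ds$. The space of \emph{round trips} is
\[
\cV=\{\xi\in L^2:(I\xi)_T=0\}.
\]
Integration by parts gives $\la Ig,\zeta\ra=-\la g,I\zeta\ra$ for $g\in L^2$ and $\zeta\in\cV$. For coefficients $y^i$, the numbers $y_{\min}$ and $y_{\max}$ are the essential bounds over $(i,t,\omega)$. The letter $c$ denotes a generic positive constant.

\section{The liquidation game}\label{sec:model}

We fix $T>0$. The filtration $(\cF_t)$ is generated by a multi-dimensional Brownian motion $W$ and an independent initial $\sigma$-field, and is augmented as usual.

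\subsection{The $N$-player model}

Player $i$ has an initial portfolio $\cX^i\in L^2(\cF_0)$, cost coefficients $\eta^i,\lambda^i$ and market parameters $\gamma^i,\rho^i,\alpha^i,\beta^i$. \emph{Throughout, these six processes are progressively measurable, bounded and nonnegative, $\eta_{\min}>0$, and $\kappa^i:=\beta^i-\alpha^i\ge0$.} The phrase ``for every $\eta$'' refers to this class.

A trading rate $\xi^i\in L^2$ is admissible if the portfolio $X^i=\cX^i-I\xi^i$ vanishes at $T$. Thus the admissible rates form the affine space $\cX^i/T+\cV$. An order flow $\xi\in L^2$ generates child orders $C$ and a transient impact $Y$ according to
\begin{equation}\label{state}
\dot Y=-\rho^iY+\gamma^i(\xi+\dot C),\qquad \dot C=-\kappa^iC+\alpha^i\,\E[I\xi],\qquad Y_0=C_0=0 .
\end{equation}
We write $Y=\cY^i\xi$. The operator $\cY^i$ is linear and bounded on $L^2$. With $\bar\xi=\frac1N\sum_j\xi^j$, player $i$ minimizes
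\begin{equation}\label{cost}
J^i(\xi)=\E\int_0^T\Big(\eta^i_t(\xi^i_t)^2+\xi^i_t(\cY^i\bar\xi)_t+\lambda^i_t(X^i_t)^2\Big)dt .
\end{equation}
This is the game (2.9)--(2.10) of \cite{FHX}. By an equilibrium we mean an open-loop Nash equilibrium.

\subsection{The mean-field model}

In the MFG there is one representative player, and we drop the index $i$. An admissible rate $\xi$ is an equilibrium if it minimizes \eqref{cost} when the impact process is frozen at $\cY\,\E[\xi]$. This is the game (2.13)--(2.15) of \cite{FHX}. We refer to it as the case $N=\infty$. In that case $1/N=0$, $\bar\xi=\E[\xi]$, $\cV^N=\cV$, and sums over $i$ have a single term.

\section{Existence and uniqueness of equilibria}\label{sec:ex}

We first reduce both games and their FBSDEs to a linear equation on $\cV^N$, and then give conditions under which this equation is coercive. Unless stated otherwise, $1\le N\le\infty$.

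\subsection{Characterization of open-loop equilibria}

Let $\xi$ be an admissible profile. If player $i$ adds a round trip $\zeta$ to her strategy, her cost changes by $D^i(\xi;\zeta)+\fq^i(\zeta)$, where
\begin{align*}
D^i(\xi;\zeta)&=\la2\eta^i\xi^i+\cY^i\bar\xi,\zeta\ra+\tfrac1N\la\xi^i,\cY^i\zeta\ra-\la2\lambda^iX^i,I\zeta\ra,\\
\fq^i(\zeta)&=\tfrac12\fd^i(\zeta,\zeta)+\tfrac1N\la\zeta,\cY^i\zeta\ra,\qquad
\fd^i(\zeta',\zeta)=\la2\eta^i\zeta',\zeta\ra+\la2\lambda^iI\zeta',I\zeta\ra .
\end{align*}
We call $\xi$ \emph{stationary} if $D^i(\xi;\cdot)=0$ on $\cV$ for all $i$. Replacing $\zeta$ by its real multiples shows that
\begin{equation}\label{char}
\xi\text{ is an equilibrium}\iff\xi\text{ is stationary and }\fq^i\ge0\text{ on }\cV\text{ for all }i.
\end{equation}
We introduce the bounded bilinear form
\[
\fa_N(\xi,\zeta)=\sum_i\Big(\fd^i(\xi^i,\zeta^i)+\la\cY^i\bar\xi,\zeta^i\ra+\tfrac1N\la\xi^i,\cY^i\zeta^i\ra\Big).
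\]
For admissible $\xi$ and $\xi',\zeta\in\cV^N$,
\begin{equation}\label{shift}
\sum_iD^i(\xi+\xi';\zeta^i)=\sum_iD^i(\xi;\zeta^i)+\fa_N(\xi',\zeta).
\end{equation}
We call the game \emph{singular} if $\fa_N(\xi',\cdot)=0$ on $\cV^N$ for some nonzero $\xi'\in\cV^N$. By \eqref{char} and \eqref{shift}, a singular game has either no equilibrium or infinitely many, whatever the initial portfolios.

In our notation, the systems (3.4) and (3.7) of \cite{FHX} consist of \eqref{state} for $(Y^i,C^i)$ with input $\bar\xi$, together with
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
dX^i_t&=-\xi^i_t\,dt,\qquad \xi^i=\frac{M^i-\gamma^iQ^i/N}{2\eta^i},\\
-dM^i_t&=g^i_t\,dt-Z^{M^i}_tdW_t\ \text{ on }[0,T),\qquad g^i=2\lambda^iX^i+\dot Y^i-\tfrac1N\E[\alpha^i(\gamma^iQ^i+R^i)],\\
-dQ^i_t&=(\xi^i_t-\rho^i_tQ^i_t)\,dt-Z^{Q^i}_tdW_t,\\
-dR^i_t&=-\kappa^i_t(\gamma^i_tQ^i_t+R^i_t)\,dt-Z^{R^i}_tdW_t,\\
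X^i_0&=\cX^i,\qquad X^i_T=Q^i_T=R^i_T=0 .
\end{aligned}\right.
\end{equation}
We look for solutions with $X^i,Y^i,C^i,Q^i,R^i\in\mathbb S^2$, with $M^i,Z^{Q^i},Z^{R^i}\in L^2$ and with $Z^{M^i}\in L^{2,-}$.

\begin{lemma}\label{lem:mart}
A process $p\in L^2$ is orthogonal to $\cV$ if and only if it agrees a.e.\ with a martingale $p_0+\int_0^\cdot Z\,dW$ on $[0,T)$, where $p_0\in L^2(\cF_0)$ and $Z\in L^{2,-}$.
\end{lemma}

\begin{proof}
Let $p\perp\cV$. Put $L_t=\E[(Ip)_T|\cF_t]$ and $\pi_t=(L_t-(Ip)_t)/(T-t)$. If $\phi\in L^2$ vanishes on $(s,T]$ for some $s<T$, then $\zeta_t=\phi_t-\int_0^t\phi_u(T-u)^{-1}du$ is a round trip. Fubini's theorem gives $0=\la p,\zeta\ra=\la p-\pi,\phi\ra$. Hence $p=\pi$ a.e. The product rule now yields $d\pi_t=dL_t/(T-t)$, and we apply martingale representation to $L$.

Conversely, let $p\in L^2$ be such a martingale and $\zeta\in\cV$. Then $\E\int_0^sp_t\zeta_t\,dt=\E[p_s(I\zeta)_s]$. Since $\E[p_s^2]$ is nondecreasing,
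\[
|\E[p_s(I\zeta)_s]|^2\le\E[p_s^2]\,(T-s)\,\E\int_s^T\zeta_t^2\,dt\le\|p\|^2\,\E\int_s^T\zeta_t^2\,dt\to0\qquad\text{as }s\uparrow T.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:fbsde}
The solutions of \eqref{fbsde} correspond one-to-one to the stationary profiles $\xi$.
\end{proposition}

\begin{proof}
An admissible profile determines $X^i,Y^i,C^i$ and, through two linear BSDEs with bounded coefficients, $Q^i$ and $R^i$. Let $(y,k)$ solve \eqref{state} with input $\zeta\in L^2$. The process $Q^iy+R^ik$ vanishes at $0$ and at $T$, and its drift is $-\xi^iy+\gamma^iQ^i\zeta+\alpha^i(\gamma^iQ^i+R^i)\E[I\zeta]$. Hence
\begin{equation}\label{dual}
\la\xi^i,\cY^i\zeta\ra=\la\gamma^iQ^i,\zeta\ra+\la\E[\alpha^i(\gamma^iQ^i+R^i)],I\zeta\ra .
\end{equation}
With $M^i=2\eta^i\xi^i+\gamma^iQ^i/N$, integration by parts gives $D^i(\xi;\zeta)=\la M^i+Ig^i,\zeta\ra$ for $\zeta\in\cV$. By Lemma \ref{lem:mart} this vanishes on $\cV$ if and only if a version of $M^i$ satisfies its equation in \eqref{fbsde}.
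\end{proof}

\begin{remark}
Every solution belongs to the weighted spaces of \cite[Theorem 3.4]{FHX}. Indeed, $|X^i_t|^2\le(T-t)\int_0^T(\xi^i_s)^2ds$, so $\sup_t|X^i_t|/(T-t)^{1/2}$ is square integrable. Moreover $|Q^i_t|+|R^i_t|\le c\,\E[\int_t^T|\xi^i_s|ds\,|\cF_t]$. By the inequalities of H\"older and Doob, $\sup_t(|Q^i_t|+|R^i_t|)/(T-t)^\iota$ is square integrable for every $\iota\in(0,1/2)$.
\end{remark}

\subsection{Solvability and verification}

We say that the game is \emph{well posed} if, for all initial portfolios, \eqref{fbsde} has exactly one solution and the associated profile is the unique equilibrium. The form $\fa_N$ is \emph{coercive} if $\fa_N(\xi,\xi)\ge c\|\xi\|^2$ on $\cV^N$.

\begin{proposition}\label{prop:LM}
If $\fa_N$ is coercive, then the game is well posed.
\end{proposition}

\begin{proof}
By \eqref{shift} with $\xi^i=\cX^i/T$ and the Lax--Milgram theorem, there is exactly one stationary profile. If $N<\infty$ and only the $i$th component of $\zeta\in\cV^N$ is nonzero, then $2\fq^i(\zeta^i)=\fa_N(\zeta,\zeta)\ge0$. If $N=\infty$, then $\fq\ge0$ by definition. The claim follows from \eqref{char} and Proposition \ref{prop:fbsde}.
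\end{proof}

For both games this criterion contains Theorems 3.4 and 3.5 of \cite{FHX}. To see this we recall the weak interaction condition \cite[Assumption 3.2]{FHX}. Let $A^i=\left(\begin{smallmatrix}\rho^i&\gamma^i\kappa^i\\0&\kappa^i\end{smallmatrix}\right)$, and let $b_0,b_1,b_2$ be uniform bounds for the Euclidean norms of $A^i$, $\gamma^i$ and $(\alpha^i\gamma^i,\alpha^i)$. The condition asks for positive constants $\hat\rho,\tilde\rho,\theta_0,\dots,\theta_3$ such that, for all $y\in\mathbb R^2$,
\begin{equation}\label{W}
\left\{\begin{aligned}
&y^\top A^iy\ge\hat\rho|y|^2,\qquad y^\top A^iy+\frac{\gamma^iy_1^2}{2N\eta^i}\ge\tilde\rho|y|^2,\\
&c_1:=2\lambda_{\min}-\frac{\theta_0+\theta_1+\theta_2}2-\Big(1+\frac1{\theta_3}\Big)b_2^2\Lambda>0,\\
&c_2:=2\eta_{\min}-\frac{b_1}{N\tilde\rho}-\frac{b_2^2}{2N^2\tilde\rho^2\theta_0}-(1+\theta_3)k_0^2b_1^2\Lambda>0,
\end{aligned}\right.
\end{equation}
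where $\Lambda=\frac{b_0^2}{2\theta_1\hat\rho^2}+\frac1{2\theta_2}$ and $k_0=1+\frac{b_1}{2N\eta_{\min}\tilde\rho}$. The next proof uses the estimates of \cite{FHX}.

\begin{lemma}\label{lem:W}
Under \eqref{W}, $\fa_N(\xi,\xi)\ge c_2k_0^{-2}\|\xi\|^2$ on $\cV^N$.
\end{lemma}

\begin{proof}
For $\xi\in\cV^N$ define $Y^i,C^i,Q^i,R^i$ as above, and put $z=I\xi$ and $u^i=\xi^i+\gamma^iQ^i/(2N\eta^i)$. By \eqref{dual},
\[
\fa_N(\xi,\xi)=\sum_i\Big(\la2\eta^iu^i,u^i\ra+\la2\lambda^iz^i,z^i\ra-\la\dot Y^i,z^i\ra-\tfrac1N\la u^i,\gamma^iQ^i\ra+\tfrac1N\la\E[\alpha^i(\gamma^iQ^i+R^i)],z^i\ra\Big).
\]
It\^o's formula for $|(Q^i,R^i)|^2$ gives $\|(Q^i,R^i)\|\le\|u^i\|/\tilde\rho$, so $\|\xi^i\|\le k_0\|u^i\|$. The pair $S^i=(Y^i,C^i)^\top$ solves $\dot S^i=-A^iS^i+F^i$ with $\|F^i\|\le b_1\|\bar\xi\|+b_2\|I\bar\xi\|$, and $\|S^i\|\le\|F^i\|/\hat\rho$. By Young's inequality, the absolute values of the last three terms add up to at most
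\[
\frac{\theta_0+\theta_1+\theta_2}2\|z^i\|^2+\Lambda\|F^i\|^2+\Big(\frac{b_1}{N\tilde\rho}+\frac{b_2^2}{2N^2\tilde\rho^2\theta_0}\Big)\|u^i\|^2 .
\]
Since $\sum_i\|F^i\|^2\le(1+\theta_3)b_1^2k_0^2\|u\|^2+(1+1/\theta_3)b_2^2\|z\|^2$, we get $\fa_N(\xi,\xi)\ge c_1\|z\|^2+c_2\|u\|^2$.
\end{proof}

\subsection{Players in a common market}

We now let all players share the market parameters, so that $\cY^i=\cY$. Their cost coefficients remain arbitrary.

\begin{ass}\label{ass}
The market parameters do not depend on $i$, and $\gamma>0$, $\alpha$ and $\beta$ are constants. There is a constant $r\ge0$ such that
\begin{equation}\label{band}
\rho_t\ge r\quad\text{and}\quad\alpha^2\,\E[\rho_t]\le(2\beta-\alpha)^2\,r\qquad\text{for a.e.\ }t .
\end{equation}
If $N=\infty$, then $\rho$ is deterministic.
\end{ass}

A constant resilience always satisfies \eqref{band}, with $r=\rho$. We put
\[
\delta=(\alpha-r)^+,\qquad\ell^i_t=\frac1{\E[1/\lambda^i_t]},\qquad
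\mathsf M_t=2\operatorname{diag}(\ell^1_t,\dots,\ell^N_t)-\frac{\gamma\delta}N\big(\Id+\mathbf 1\mathbf 1^\top\big),
\]
where $1/0=\infty$, $1/\infty=0$ and $\mathbf 1=(1,\dots,1)^\top$. Our threshold condition is that, for a.e.\ $t$,
\begin{equation}\label{T}
\mathsf M_t\text{ is nonnegative definite if }N<\infty,\qquad\quad\gamma\delta\le2\ell_t\ \text{ if }N=\infty .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass} and condition \eqref{T}, the game is well posed for every $\eta$. In particular, this holds under Assumption \ref{ass} if $(1+1/N)\gamma(\alpha-r)\le2\lambda_{\min}$.
\end{theorem}

The proof rests on the following bound for the gain from a round trip.

\begin{lemma}\label{lem:key}
Under Assumption \ref{ass}, $\la\xi,\cY\xi\ra\ge-\gamma\delta\,\|\E[I\xi]\|^2$ for all $\xi\in\cV$.
\end{lemma}

\begin{proof}
Since $\cY$ is proportional to $\gamma$, we take $\gamma=1$. Let $Y=\cY\xi$. Multiplying the equation for $Y$ by $Y$ gives
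\begin{equation}\label{energy}
\la\xi,Y\ra=\tfrac12\E[Y_T^2]+\la\rho Y,Y\ra-\la\dot C,Y\ra .
\end{equation}
This settles the case $\alpha=0$, in which $C=0$. If $\alpha>0$ and $\kappa r=0$, then \eqref{band} forces $\rho\equiv r$. That case follows by continuity from the constant parameters $r+\epsilon$ and $\beta+\epsilon$. We may therefore assume $\alpha,\kappa,r>0$.

\textbf{Step 1. Reduction to a deterministic inequality.} Put $m=\E[\xi]$, $y=\E[Y]$, $e=\rho-r\ge0$ and $q=\E[eY]$. As $C$ is deterministic,
\[
\dot y=-ry+m-q+\dot C,\qquad\frac d{dt}(Y-y)=-r(Y-y)-(eY-q)+\xi-m .
\]
Multiplying the second equation by $Y-y$ gives $\la\xi-m,Y-y\ra\ge\la eY,Y\ra-\la q,y\ra$. By \eqref{band}, $\E[e_t]\le\bar e:=4\beta\kappa r/\alpha^2$, so $q_t^2\le\bar e\,\E[e_tY_t^2]$ by the Cauchy--Schwarz inequality. Since $\la\xi,Y\ra=\la m,y\ra+\la\xi-m,Y-y\ra$, we obtain
\begin{equation}\label{red}
\la\xi,Y\ra+\delta\|Im\|^2\ge\la m-q,y\ra+\|q\|^2/\bar e+\delta\|Im\|^2 .
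\end{equation}

\textbf{Step 2. Fourier analysis.} Extend $m$ and $q$ by zero, and extend $y$ and $C$ to $[0,\infty)$ by their equations. Since $m$ is a round trip, $Im$ vanishes outside $[0,T]$. With $s=\mathrm i\omega$, the Fourier transforms satisfy
\[
\widehat{Im}=\frac{\hat m}s,\qquad\hat y=\hat H\hat m-\hat G\hat q,\qquad\hat H=\frac{s+\beta}{(s+r)(s+\kappa)},\qquad\hat G=\frac1{s+r}.
\]
By Plancherel's theorem, the right-hand side of \eqref{red} equals
\begin{equation}\label{planch}
\frac1{2\pi}\int_{\mathbb R}\Big\{\Big(\operatorname{Re}\hat H+\frac\delta{\omega^2}\Big)|\hat m|^2+\Big(\operatorname{Re}\hat G+\frac1{\bar e}\Big)|\hat q|^2-\operatorname{Re}\big[(\hat H+\hat G^*)\,\hat m\,\hat q^*\big]\Big\}\,d\omega,
\end{equation}
where $*$ denotes complex conjugation. Let $d_1=r^2+\omega^2$, $d_2=\kappa^2+\omega^2$ and $P=\beta\kappa r+(r-\alpha)^+\omega^2$. We have $\operatorname{Re}\hat H=(\beta\kappa r+(r-\alpha)\omega^2)/(d_1d_2)$ and $\omega^4\le d_1d_2$. Hence
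\[
\operatorname{Re}\hat H+\frac\delta{\omega^2}\ge\frac P{d_1d_2},\qquad
\operatorname{Re}\hat G+\frac1{\bar e}=\frac{r+d_1/\bar e}{d_1},\qquad
|\hat H+\hat G^*|^2=\frac{(2r-\alpha)^2\omega^2+r^2(\beta+\kappa)^2}{d_1^2d_2}.
\]
Using $P\ge\beta\kappa r+(r-\alpha)\omega^2$, $P\ge\beta\kappa r$ and $4\beta\kappa+\alpha^2=(\beta+\kappa)^2$, we find
\[
4P(r+d_1/\bar e)\ge4\beta\kappa r^2+4r(r-\alpha)\omega^2+\alpha^2(r^2+\omega^2)=(2r-\alpha)^2\omega^2+r^2(\beta+\kappa)^2 .
\]
So the Hermitian form under the integral in \eqref{planch} is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\xi\in\cV^N$ and $v^i=\E[I\xi^i]$. By the Cauchy--Schwarz inequality, $\E[\lambda^i_t(I\xi^i)_t^2]\ge\ell^i_t(v^i_t)^2$. If $N<\infty$, we apply Lemma \ref{lem:key} to $\bar\xi$ and to each $\xi^i$:
\[
\fa_N(\xi,\xi)=\sum_i\fd^i(\xi^i,\xi^i)+N\la\bar\xi,\cY\bar\xi\ra+\frac1N\sum_i\la\xi^i,\cY\xi^i\ra
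\ge2\eta_{\min}\|\xi\|^2+\int_0^Tv_t^\top\mathsf M_tv_t\,dt .
\]
If $N=\infty$, then $\cY\bar\xi$ is deterministic, so $\la\cY\bar\xi,\xi\ra=\la\cY\bar\xi,\bar\xi\ra$. The same bound then holds with $2\ell_t-\gamma\delta$ in place of $\mathsf M_t$. In both cases Proposition \ref{prop:LM} applies. The last assertion holds because $\ell^i\ge\lambda_{\min}$ and the largest eigenvalue of $\Id+\mathbf 1\mathbf 1^\top$ is $N+1$.
\end{proof}

\subsection{General random market parameters}

The next result needs no constant market parameters. We do not claim that it is sharp.

\begin{theorem}\label{thm:general}
Let $\rho_{\min},\kappa_{\min}>0$, and put $k_\rho=\sqrt{\rho_{\max}/\rho_{\min}}$, $k_\kappa=\sqrt{\kappa_{\max}/\kappa_{\min}}$ and $\nu=1+1/N$. The game is well posed in each of the following cases.
\begin{itemize}
\item[(i)] $2\lambda_{\min}>\nu b+\dfrac{\nu^2a^2}{8\eta_{\min}}$, where $a=\frac12k_\rho(\gamma_{\max}-\gamma_{\min})$ and $b=k_\rho\gamma_{\max}(\rho_{\max}+k_\kappa\alpha_{\max})$.
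\item[(ii)] $N<\infty$, the market parameters do not depend on $i$, $\gamma$ is constant, and $8\rho_{\min}\lambda_{\min}\ge\nu\gamma k_\kappa^2\alpha_{\max}^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $\dot u+\kappa^iu=f$ and $u_0=0$. Multiplying by $\dot u/\kappa^i$ and integrating gives $\la\dot u/\kappa^i,\dot u\ra\le\la\dot u/\kappa^i,f\ra$, and so $\|\dot u\|\le k_\kappa\|f\|$. The same holds for $\rho^i$, with $k_\rho$. In particular, $\|\dot C\|\le k_\kappa\alpha_{\max}\|\E[I\xi]\|$ in \eqref{state}.

(i) Let $\gamma_0=(\gamma_{\max}+\gamma_{\min})/2$. For $\xi\in L^2$ the process $V=\cY^i\xi-\gamma_0I\xi$ solves
\[
\dot V+\rho^iV=(\gamma^i-\gamma_0)\xi+\gamma^i\dot C-\gamma_0\rho^iI\xi .
\]
Hence $\|\dot V\|\le a\|\xi\|+b\|I\xi\|$, and for $\zeta\in\cV$,
\[
\la\cY^i\xi,\zeta\ra\ge\gamma_0\la I\xi,\zeta\ra-(a\|\xi\|+b\|I\xi\|)\|I\zeta\| .
\]
We insert this into $\fa_N(\xi,\xi)$ for $\xi\in\cV^N$. The terms with $\gamma_0$ drop out, because $\la I\bar\xi,\bar\xi\ra=\la I\xi^i,\xi^i\ra=0$. By the Cauchy--Schwarz inequality,
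\[
\fa_N(\xi,\xi)\ge2\eta_{\min}\|\xi\|^2-\nu a\|\xi\|\|I\xi\|+(2\lambda_{\min}-\nu b)\|I\xi\|^2\ge c\|\xi\|^2 .
\]

(ii) The identity \eqref{energy}, written for $\gamma=1$, also holds for random $\alpha$ and $\beta$. Its right-hand side is at least $-\|\dot C\|^2/(4\rho_{\min})$. So the conclusion of Lemma \ref{lem:key} holds with $\delta=k_\kappa^2\alpha_{\max}^2/(4\rho_{\min})$, and we argue as for Theorem \ref{thm:main}.
\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

In this section $\gamma>0$, $\rho$, $\alpha$ and $\beta$ are constants common to all players, and $r=\rho$. The horizon $T$ is arbitrary. If \eqref{T} fails, then $\delta=\alpha-\rho>0$. The operator $\cY$ commutes with expectation, and on $L^2(0,T)$ it is convolution with the kernel
\begin{equation}\label{kernel}
H(t)=\gamma e^{-\rho t}+\gamma\alpha\int_0^te^{-\rho(t-s)-\kappa s}ds=\gamma+\gamma(\alpha-\rho)t+O(t^2),\qquad t\ge0 .
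\end{equation}
We put $H(t)=0$ for $t<0$.

\subsection{The $N$-player game}

\begin{theorem}\label{thm:sharpN}
Let $N<\infty$, let the market parameters be common constants, and let $\lambda^1,\dots,\lambda^N$ be deterministic. Then the game is well posed for every $\eta$ if and only if \eqref{T} holds.

If \eqref{T} fails, there are deterministic functions $\eta^i$, each taking two values, for which the game is singular. For $N\ge2$ they can be chosen so that no equilibrium exists unless $(\E[\cX^1],\dots,\E[\cX^N])$ lies in a certain hyperplane.
\end{theorem}

We use the following fact \cite[Chapter IV, \S3]{Kato}. Let $\mu$ be an isolated, algebraically simple eigenvalue of a bounded operator. Then every operator close to it in norm has exactly one eigenvalue near $\mu$. This eigenvalue is algebraically simple, and it depends continuously on the operator, as does its spectral projection. If $\mu$ and the operators are real, then so is the perturbed eigenvalue.

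\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}. Suppose that \eqref{T} fails. Choose a Lebesgue point $t_0<T$ of $\mathsf M$ at which the smallest eigenvalue $\mu$ of $\mathsf M_{t_0}$ is negative. The off-diagonal entries of $\mathsf M_{t_0}$ are negative. By the Perron--Frobenius theorem, $\mu$ is simple and has a unit eigenvector $v$ with positive entries. On $L^2(0,T)^N$ we write
\[
\fa_N(\xi,\zeta)=\sum_i\la2\eta^i\xi^i,\zeta^i\ra+\la\xi,B\zeta\ra .
\]
The operator $B$ is compact and does not depend on $\eta$.

\textbf{Step 1. Nested windows.} For small $\tau>0$ let $h=\tau^2$ and
\[
\Delta_i^-=[t_0+(i-1)h,\,t_0+ih),\qquad\Delta_i^+=[t_0+\tau-ih,\,t_0+\tau-(i-1)h),\qquad\Delta_i=\Delta_i^-\cup\Delta_i^+ .
\]
Let $\cV_\tau$ be the space of deterministic $\xi\in\cV^N$ such that each $\xi^i$ vanishes outside $\Delta_i$. Let $\Pi$ be the orthogonal projection onto $\cV_\tau$. For $\xi\in\cV_\tau$ we put $q^i(\xi)=\int_{\Delta_i^-}\xi^i_t\,dt$. We note that $\sum_i\int_0^T|\xi^i_t|\,dt\le\sqrt{2Nh}\,\|\xi\|$.

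Let $\xi,\zeta\in\cV_\tau$. If $j>i$, then $I\xi^j=0$ on $\Delta_i$. If $j<i$, then $I\xi^j=q^j(\xi)$ on $\Delta_i$. In both cases $\la I\xi^j,\zeta^i\ra=0$. Moreover $\la I\xi^i,\zeta^i\ra+\la\xi^i,I\zeta^i\ra=0$. So the constant term in \eqref{kernel} does not contribute to $\la\xi,B\zeta\ra$. For the linear term we use $\la II\xi^j,\zeta^i\ra=-\la I\xi^j,I\zeta^i\ra$. This gives
\[
\la\xi,B\zeta\ra=\int_{t_0}^{t_0+\tau}(I\xi)_t^\top\mathsf M_t(I\zeta)_t\,dt+O(\tau^2h)\|\xi\|\|\zeta\|
=\tau\,q(\xi)^\top\mathsf M_{t_0}\,q(\zeta)+o(\tau h)\|\xi\|\|\zeta\|,
\]
uniformly in $\xi$ and $\zeta$. The second equality holds because $I\xi=q(\xi)$ on $[t_0+Nh,t_0+\tau-Nh]$ and $t_0$ is a Lebesgue point.

Let $e^i\in\cV_\tau$ have $i$th component $(1_{\Delta_i^-}-1_{\Delta_i^+})/\sqrt{2h}$ and all other components zero. These vectors are orthonormal, and $q^i(\xi)=\sqrt{h/2}\,\la\xi,e^i\ra$. Therefore
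\[
\frac2{\tau h}\,\Pi B|_{\cV_\tau}=\sum_{i,j}(\mathsf M_{t_0})_{ij}\,e^i\otimes e^j+o(1)\qquad\text{in operator norm as }\tau\to0 .
\]
Rescaling the windows identifies all $\cV_\tau$ isometrically with one space, on which the leading operator does not depend on $\tau$. Hence, for small $\tau$, the operator $\Pi B|_{\cV_\tau}$ has an algebraically simple real eigenvalue $-\sigma_0$ with a real unit eigenvector $\zeta_0$, where
\begin{equation}\label{eig}
\sigma_0=\frac{\tau h}2\big(|\mu|+o(1)\big)>0,\qquad q(\zeta_0)=\sqrt{h/2}\,\big(v+o(1)\big).
\end{equation}
As $\Pi B$ maps into $\cV_\tau$, this eigenvalue is also algebraically simple on $L^2(0,T)^N$.

\textbf{Step 2. Choice of $\eta$.} Fix such a $\tau$. Let $u^i=1$ on $\Delta_i$ and $u^i=\epsilon>0$ elsewhere, and define
\[
(\Pi_\epsilon f)^i=u^i\Big(f^i-\frac{\la u^i,f^i\ra}{\la u^i,1\ra}\Big).
\]
Then $\Pi_\epsilon\to\Pi$ in norm as $\epsilon\to0$. For small $\epsilon$ we thus have $\Pi_\epsilon B\zeta_\epsilon=-\sigma_\epsilon\zeta_\epsilon$, with real pairs $(\sigma_\epsilon,\zeta_\epsilon)\to(\sigma_0,\zeta_0)$. Put $\eta^i=\sigma_\epsilon/(2u^i)$. Each $\zeta^i_\epsilon$ is a round trip, and $2\eta^i\zeta_\epsilon^i+(B\zeta_\epsilon)^i$ is constant. Hence
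\begin{equation}\label{left}
\fa_N(\xi,\zeta_\epsilon)=0\qquad\text{for all deterministic }\xi\in\cV^N .
\end{equation}
On deterministic round trips, $\fa_N$ is a compact perturbation of a coercive form. By the Fredholm alternative there is a deterministic $\xi'\in\cV^N\setminus\{0\}$ with $\fa_N(\xi',\zeta)=0$ for all deterministic $\zeta\in\cV^N$. For general $\zeta\in\cV^N$ we have $\fa_N(\xi',\zeta)=\fa_N(\xi',\E[\zeta])=0$. So the game is singular.

\textbf{Step 3. Non-existence.} Let $N\ge2$. For an admissible profile $\xi$, the number $\sum_iD^i(\xi;\zeta^i_\epsilon)$ depends only on $\E[\xi]$. By \eqref{shift} and \eqref{left} it is a linear function $\Psi_\epsilon(x)$ of $x=(\E[\cX^i])_i$ alone. An equilibrium can exist only if $\Psi_\epsilon(x)=0$, so it suffices to show $\Psi_\epsilon\ne0$.

Take $x=(0,\dots,0,1)$, $\xi^N=h^{-1}1_{\Delta_N^-}$ and $\xi^i=0$ for $i<N$, and let $\epsilon\to0$. The term containing $\eta^N$ tends to $\sigma_0q^N(\zeta_0)/h=O(\tau\sqrt h)$. The limit of the term containing $\lambda^N$ is also $O(\tau\sqrt h)$. Since $H=\gamma+O(\tau)$ on $[0,\tau]$,
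\[
\lim_{\epsilon\to0}\Psi_\epsilon(x)=\frac\gamma N\Big(\sum_i\la I\xi^N,\zeta_0^i\ra+\la\xi^N,I\zeta_0^N\ra\Big)+O(\tau\sqrt h)
=-\frac\gamma N\sum_{i<N}q^i(\zeta_0)+O(\tau\sqrt h).
\]
By \eqref{eig} this is negative for small $\tau$. We fix such a $\tau$ and then take $\epsilon$ small.
\end{proof}

\begin{remark}
Let $N\ge2$ and $\lambda^i\equiv\lambda$, with $\frac{2N}{N+1}\lambda<\gamma(\alpha-\rho)\le N\lambda$. By Lemma \ref{lem:key}, $\fq^i(\zeta)\ge\eta_{\min}\|\zeta\|^2$, so best responses exist and are unique. Nevertheless the game just constructed has no equilibrium for generic initial portfolios. It has a continuum of equilibria if all initial portfolios vanish.
\end{remark}

\subsection{The mean-field game}

In the MFG the criterion is exact even for random risk aversion.

\begin{theorem}\label{thm:sharpMF}
Let the market parameters be constant, and let $\lambda\ge0$ be any bounded progressively measurable process. Then the MFG is well posed for every $\eta$ if and only if
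\[
\gamma(\alpha-\rho)\le\frac2{\E[1/\lambda_t]}\qquad\text{for a.e.\ }t .
\]
Otherwise the MFG is singular for some random $\eta$ that takes two values.
\end{theorem}

A representative player ignores her own impact, so one of the cancellations in Step 1 above is lost. We use instead a continuum of nested windows, selected at random. We need the regularized determinant $\dett(\Id+K)=\prod_j(1+k_j)e^{-k_j}$ of a Hilbert--Schmidt operator $K$, where $k_j$ are the nonzero eigenvalues with algebraic multiplicity. It is continuous in the Hilbert--Schmidt norm and vanishes if and only if $-1$ is an eigenvalue \cite[Chapter 9]{Simon}. It is real for real operators. It takes the same value at $K_1K_2$ and $K_2K_1$ if both products are Hilbert--Schmidt.

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}. Suppose that the condition fails. By the Lebesgue differentiation theorem for $L^1(\Omega)$-valued functions and by monotone convergence, there are $t_0\in(0,T)$ and $\epsilon>0$ such that
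\begin{equation}\label{leb}
\lim_{\tau\to0}\frac1\tau\int_{t_0}^{t_0+\tau}\E|\lambda_t-\lambda_{t_0}|\,dt=0,\qquad
\mu:=\gamma\delta\,\E\Big[\frac1{2\epsilon+2\lambda_{t_0}}\Big]>1 .
\end{equation}

\textbf{Step 1. Reduction to the sign of a determinant.} For $f\in L^2(0,T)$ let $\xi^f\in\cV$ solve $\fd(\xi^f,\cdot)=\la f,\cdot\ra$ on $\cV$, and put $\cR_\eta f=\E[\xi^f]$. The operator $\cR_\eta$ is self-adjoint and nonnegative, and
\begin{equation}\label{var}
\la f,\cR_\eta f\ra=\fd(\xi^f,\xi^f)=\max_{\xi\in\cV}\big\{2\la f,\xi\ra-\fd(\xi,\xi)\big\}\le\int_0^Tf_t^2\,\E\Big[\frac1{2\eta_t}\Big]dt .
\end{equation}
On $L^2(0,T)$ the operator $\cY$ is Hilbert--Schmidt. For bounded $\cR$ let $\mathsf D(\cR)=\dett(\Id+\cR\cY)$.

If $\mathsf D(\cR_\eta)=0$, then $m=-\cR_\eta\cY m$ for some $m\ne0$. The round trip $\xi'=-\xi^{\cY m}$ has mean $m$ and satisfies $\fa_\infty(\xi',\cdot)=0$, so the MFG is singular. The map $s\mapsto\cR_{s\eta}$ is norm continuous on $[1,\infty)$ and tends to $0$ as $s\to\infty$, and $\mathsf D(0)=1$. By the intermediate value theorem it suffices to find a two-valued $\eta$ with $\mathsf D(\cR_\eta)<0$.

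We also note that $\mathsf D(\cR_n)\to\mathsf D(\cR)$ if the $\cR_n$ are uniformly bounded and converge weakly to $\cR$. Indeed, by polar decomposition $\cY=K_1K_2$, with both factors in the Schatten class of order $4$. Thus $\mathsf D(\cR)=\dett(\Id+K_2\cR K_1)$. The convergence $K_2\cR_nK_1\to K_2\cR K_1$ in Hilbert--Schmidt norm is clear if $K_1$ and $K_2$ have finite rank. It follows in general by approximation and H\"older's inequality for Schatten norms.

\textbf{Step 2. Random nested windows.} Let $U$ be $\cF_{t_0}$-measurable and uniform on $(0,1)$. For $0<\tau<\min(1/2,T-t_0)$ define the stopping times
\[
\theta=t_0+\tau^2U,\qquad\theta'=t_0+\tau-\tau^2U .
\]
For large $n$ let $\eta^n=\epsilon\tau/(2n)$ on the two windows $[\theta,\theta+\frac1n)$ and $[\theta',\theta'+\frac1n)$, and $\eta^n=n$ elsewhere. A given time lies in a window with probability at most $2/(n\tau^2)$. Hence $\E[1/\eta^n_t]\le1+4/(\epsilon\tau^3)$, and by \eqref{var} the operators $\cR_{\eta^n}$ are bounded uniformly in $n$. Put
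\[
L=\int_\theta^{\theta'}\lambda_t\,dt,\qquad\varphi=\frac1{2\epsilon\tau+2\E[L|\cF_\theta]},\qquad Sf=\sqrt\varphi\,(f_\theta-f_{\theta'}).
\]
Since $\theta$ and $\theta'$ have bounded densities, $S$ is bounded from $L^2(0,T)$ to $L^2(\Omega)$. We claim that $\cR_{\eta^n}\to S^*S$ weakly. By density and polarization it is enough to prove that, for Lipschitz $f$,
\begin{equation}\label{limit}
\la f,\cR_{\eta^n}f\ra\to\E[\varphi F^2],\qquad\text{where }F=f_\theta-f_{\theta'} .
\end{equation}

For the lower bound let $q=\varphi F$, which is bounded and $\cF_\theta$-measurable. In \eqref{var} take $\xi=nq$ on the first window, $\xi=-nq$ on the second, and $\xi=0$ elsewhere. The resulting value tends to $\E[2qF-2(\epsilon\tau+L)q^2]=\E[\varphi F^2]$.

For the upper bound let $\xi^n$ be the maximizer, and let $q_n$ be its integral over the first window. By \eqref{var}, $\la\eta^n\xi^n,\xi^n\ra\le c$. So the integral of $|\xi^n|$ over the windows is bounded in $L^2(\Omega)$, and its integral over their complement tends to zero in $L^2(\Omega)$. Up to errors that vanish in $L^2(\Omega)$, the integral of $\xi^n$ over the second window therefore equals $-q_n$, the integral $\int_0^Tf_t\xi^n_t\,dt$ equals $q_nF$, and $I\xi^n$ equals $q_n$ uniformly on $[\theta+\frac1n,\theta']$. Applying the Cauchy--Schwarz inequality on each window, we get
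\[
\la f,\cR_{\eta^n}f\ra\le\E\big[2q_nF-2(\epsilon\tau+L)q_n^2\big]+o(1)
\le\E\Big[\frac{F^2}{2\epsilon\tau+2\E[L|\cF_{\theta+1/n}]}\Big]+o(1).
\]
The second inequality holds because $q_n$ and $F$ are $\cF_{\theta+1/n}$-measurable. Right-continuity of the filtration now yields \eqref{limit}. By Step 1,
\[
\mathsf D(\cR_{\eta^n})\to\mathsf D(S^*S)=\dett(\Id+S\cY S^*).
\]

\textbf{Step 3. The limit $\tau\to0$.} Let $(\tilde\theta,\tilde\theta',\tilde\varphi)$ denote $(\theta,\theta',\varphi)$ evaluated at a second sample point. Then $S\cY S^*$ is the integral operator on $L^2(\Omega)$ with kernel
\[
\sqrt{\varphi\tilde\varphi}\,\Big(H(\theta-\tilde\theta)-H(\theta-\tilde\theta')-H(\theta'-\tilde\theta)+H(\theta'-\tilde\theta')\Big).
\]
We have $\theta<\tilde\theta'$ and $\theta'-\tilde\theta'=\tilde\theta-\theta$. So the bracket equals $H(|\theta-\tilde\theta|)-H(\theta'-\tilde\theta)$ almost everywhere. By \eqref{kernel} this is $-\gamma\delta\tau+O(\tau^2)$, uniformly.

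Let $\phi=(2\epsilon+2\lambda_{t_0})^{-1/2}$. By \eqref{leb}, $\tau\varphi\to\phi^2$ in probability, and $\tau\varphi\le1/(2\epsilon)$. Hence $S\cY S^*\to-\gamma\delta\,\phi\otimes\phi$ in Hilbert--Schmidt norm, and
\[
\dett(\Id+S\cY S^*)\to(1-\mu)e^\mu<0 .
\]
Choosing first $\tau$ small and then $n$ large gives $\mathsf D(\cR_{\eta^n})<0$.
\end{proof}

\section{From many players to the mean-field limit}\label{sec:conv}

We adopt the homogeneous setting of \cite{FHX}. The pairs $(\cX^i,W^i)$ are i.i.d., and $\cX^i$ is independent of the Brownian motion $W^i$. The coefficients of player $i$ are fixed non-anticipative functionals of $(\cX^i,W^i)$. The $N$-player game uses the filtration of the first $N$ pairs, and the MFG uses that of a single pair.

\begin{theorem}\label{thm:conv}
Suppose that the MFG has exactly one equilibrium, and let $\hat\xi^i$ be its copy driven by $(\cX^i,W^i)$. Assume that one of the following holds:
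\begin{itemize}
\item[(a)] $\gamma$ is a positive constant and $\rho$ is deterministic;
\item[(b)] the forms $\fa_N$ are coercive with a common constant for all large $N$.
\end{itemize}
Then the $N$-player game is well posed for all large $N$, and its equilibrium $\xi^N$ satisfies
\[
\|\xi^{N,i}-\hat\xi^i\|^2\le\frac cN,\qquad i=1,\dots,N,
\]
with $c$ independent of $N$.
\end{theorem}

\begin{proof}
Let $\|\xi\|_N^2=\frac1N\sum_i\|\xi^i\|^2$. Martingales in the filtration of $(\cX^i,W^i)$ remain martingales in that of the $N$-player game. By Lemma \ref{lem:mart}, a first order condition that holds in the smaller filtration thus holds against all round trips of the larger one.

\textbf{Step 1. A uniform estimate.} We claim that, for large $N$, $\xi\in\cV^N$ and $g\in(L^2)^N$,
\begin{equation}\label{apriori}
\fa_N(\xi,\cdot)=\la g,\cdot\ra\text{ on }\cV^N\quad\Longrightarrow\quad\|\xi\|_N\le c\|g\|_N .
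\end{equation}
This is immediate under (b), so assume (a). Let $\cG$ be the impact operator for $\alpha=0$. It commutes with expectation, and $\la\cG\zeta,\zeta\ra\ge0$ by \eqref{energy}. A centered order flow generates no child orders, so $\cY^i=\cG$ on centered processes.

For $m\in L^2(0,T)$ let $\psi^i[m]$ be the round trip in the filtration of $(\cX^i,W^i)$ that solves $\fd^i(\psi^i[m],\cdot)=-\la\cY^im,\cdot\ra$. These processes are i.i.d., with $\|\psi^i[m]\|\le c\|m\|$. The restriction of $\cY^i$ to $L^2(0,T)$ has a bounded kernel and is therefore compact. So is the operator $K:m\mapsto\E[\psi^1[m]]$. If $m=Km$, then $\hat\xi^1+\psi^1[m]$ is an equilibrium of the MFG, which forces $m=0$. Hence $\Id-K$ is invertible.

Let $\xi$ be as in \eqref{apriori}, and put $m=\E[\bar\xi]$, $\psi^i=\psi^i[m]$ and $d^i=\xi^i-\psi^i$. Testing with $d^i$ gives
\[
\fd^i(d^i,d^i)+\la\cG(\bar\xi-m),d^i\ra=\la g^i,d^i\ra-\tfrac1N\la\xi^i,\cY^id^i\ra .
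\]
We average over $i$ and write $\bar\xi-m=(\bar d-\E[\bar d])+(\bar\psi-\E[\bar\psi])$. The first part contributes $\la\cG(\bar d-\E[\bar d]),\bar d-\E[\bar d]\ra\ge0$. By independence, the second part has norm at most $cN^{-1/2}\|m\|$. Thus
\[
\|d\|_N\le c\big(\|g\|_N+N^{-1/2}\|\xi\|_N\big).
\]
Since $(\Id-K)m=\E[\bar d]$, we also have $\|\xi\|_N\le\|d\|_N+c\|m\|\le c\|d\|_N$. This proves \eqref{apriori} for large $N$.

\textbf{Step 2. Well-posedness.} Under (b) we use Proposition \ref{prop:LM}. Under (a), the form $\fa_N$ becomes coercive if every $\cY^i$ is replaced by $\cG$. The operator $\cY^i-\cG$ acts only on the mean and is compact. By \eqref{apriori} and the Fredholm alternative there is exactly one stationary profile, for all initial portfolios. It is an equilibrium for large $N$, because $\fq^i(\zeta)\ge(\eta_{\min}-c/N)\|\zeta\|^2$.

\textbf{Step 3. The rate.} By \eqref{shift} and the first order condition of the MFG, for $\zeta\in\cV^N$,
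\[
\fa_N(\hat\xi-\xi^N,\zeta)=\sum_i\Big(\Big\la\cY^i\Big(\frac1N\sum_j\hat\xi^j-\E[\hat\xi^1]\Big),\zeta^i\Big\ra+\frac1N\la\hat\xi^i,\cY^i\zeta^i\ra\Big).
\]
By independence, the right-hand side is $\la g,\zeta\ra$ with $\|g\|_N\le cN^{-1/2}$. So \eqref{apriori} gives $\|\xi^N-\hat\xi\|_N^2\le c/N$. By uniqueness and exchangeability, $\|\xi^{N,i}-\hat\xi^i\|$ does not depend on $i$.
\end{proof}

\begin{remark}
Suppose that \eqref{W} holds for $N=\infty$. Then it holds for large $N$ with the same $\theta_j$ and with $\tilde\rho=\hat\rho$, and Lemma \ref{lem:W} yields (b). So the theorem covers the convergence result of \cite{FHX}. In case (a), the form $\fa_\infty$ is a compact perturbation of $\fd$, and the compact operator $K$ is proportional to $\gamma$. If the other coefficients are fixed, the MFG therefore has exactly one equilibrium for all $\gamma$ outside a discrete set.
\end{remark}

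\section{Deterministic benchmark models}\label{sec:bench}

We first verify \eqref{old}. Let the market parameters be constant, assume \eqref{W} and put $\vartheta=\theta_1+\theta_2$. Since $b_0\ge\hat\rho$, we have $\Lambda\ge2/\vartheta$. Hence $2\lambda_{\min}>\vartheta/2+2b_2^2/\vartheta\ge2b_2$ and $\eta_{\min}>b_1^2/\vartheta\ge b_1^2/(4\lambda_{\min})$, which gives \eqref{old}. In particular, \eqref{W} implies \eqref{new}.

The mean-field simulations in \cite{FHX} use $\eta=0.1$, $\lambda=0.3$, $\rho=0.2$ and $\beta=1.1$. For $\gamma=1$, condition \eqref{W} fails for every $\alpha$, whereas \eqref{new} holds for $\alpha\le0.8$. For $\gamma=0.1$, condition \eqref{W} requires $\alpha<0.3$, whereas \eqref{new} holds for all $\alpha\le\beta$.

The examples of Section \ref{sec:sharp} use strongly varying $\eta$. With permanent impact and critical order flow, the same threshold appears for identical players with constant coefficients, provided that the horizon is free.

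\begin{proposition}
Let $2\le N\le\infty$, and let all coefficients be constants common to all players, with $\rho=0$ and $\alpha=\beta$. Suppose that $k:=(1+1/N)\gamma\alpha-2\lambda>0$, and put $\tilde\gamma=(1-1/N)\gamma$. If
\[
8\eta k>\tilde\gamma^2\qquad\text{and}\qquad T=\frac{4\pi j\eta}{\sqrt{8\eta k-\tilde\gamma^2}}\quad\text{for some integer }j\ge1,
\]
then no equilibrium exists unless the expected average initial portfolio $x$ is zero.
\end{proposition}

\begin{proof}
Here $H(t)=\gamma(1+\alpha t)$. Let $\xi$ be an equilibrium and $v=\E[I\bar\xi]$. We test the first order conditions with a deterministic round trip and average over the players. This gives
\[
2\eta\ddot v+\tilde\gamma\dot v+kv=(k-\gamma\alpha)x,\qquad v_0=0,\quad v_T=x .
\]
The function $u=kv-(k-\gamma\alpha)x$ solves the homogeneous equation. It is a damped oscillation, and $T$ is a multiple of its half period. Hence $|u_T|\le|u_0|$, that is, $\gamma\alpha|x|\le|\gamma\alpha-k|\,|x|$. Since $0<k\le\frac32\gamma\alpha$, this forces $x=0$.
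\end{proof}

In this market, once \eqref{new} fails, no lower bound on the instantaneous impact can guarantee an equilibrium on all horizons.

\begin{thebibliography}{99}

\bibitem{ANV} E.~Abi Jaber, E.~Neuman and M.~Vo\ss, \emph{Equilibrium in functional stochastic games with mean-field interaction}, arXiv:2306.05433.

\bibitem{AB} A.~Alfonsi and P.~Blanc, \emph{Dynamic optimal execution in a mixed-market-impact Hawkes price model}, Finance Stoch., 20 (2016), pp.~183--218.

\bibitem{AC} R.~Almgren and N.~Chriss, \emph{Optimal execution of portfolio transactions}, J. Risk, 3 (2001), pp.~5--39.

\bibitem{BSV} P.~Bank, H.~M.~Soner and M.~Vo\ss, \emph{Hedging with temporary price impact}, Math. Financ. Econ., 11 (2017), pp.~215--239.

\bibitem{CN} S.~Campbell and M.~Nutz, \emph{Optimal execution among $N$ traders with transient price impact}, arXiv:2501.09638.

\bibitem{CHT} Y.~Chen, U.~Horst and H.~H.~Tran, \emph{Optimal trade execution under endogenous order flow}, Oper. Res. (2025), doi:10.1287/opre.2023.0151.

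\bibitem{FMP} N.~Fontana, M.~Martini and H.~Pham, \emph{Linear-quadratic mean field games with Volterra dynamics}, arXiv:2610.37622.

\bibitem{FGHP} G.~Fu, P.~Graewe, U.~Horst and A.~Popier, \emph{A mean field game of optimal portfolio liquidation}, Math. Oper. Res., 46 (2021), pp.~1250--1281.

\bibitem{FHX} G.~Fu, U.~Horst and X.~Xia, \emph{Portfolio liquidation games with self-exciting order flow}, arXiv:2011.05589; Math. Finance, 32 (2022), pp.~1020--1065.

\bibitem{FHX2} G.~Fu, U.~Horst and X.~Xia, \emph{A mean-field control problem of optimal portfolio liquidation with semimartingale strategies}, arXiv:2207.00446.

\bibitem{GSS} J.~Gatheral, A.~Schied and A.~Slynko, \emph{Transient linear price impact and Fredholm integral equations}, Math. Finance, 22 (2012), pp.~445--474.

\bibitem{GH} P.~Graewe and U.~Horst, \emph{Optimal trade execution with instantaneous price impact and stochastic resilience}, SIAM J. Control Optim., 55 (2017), pp.~3707--3725.

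\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{NT} E.~Neuman and S.~Tuschmann, \emph{Stochastic graphon games with memory}, arXiv:2411.05896.

\bibitem{NV} E.~Neuman and M.~Vo\ss, \emph{Trading with the crowd}, Math. Finance, 33 (2023), pp.~548--617.

\bibitem{OW} A.~Obizhaeva and J.~Wang, \emph{Optimal trading strategy and supply/demand dynamics}, J. Financial Markets, 16 (2013), pp.~1--32.

\bibitem{Ro} J.~B.~Rosen, \emph{Existence and uniqueness of equilibrium points for concave $n$-person games}, Econometrica, 33 (1965), pp.~520--534.

\bibitem{Simon} B.~Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., American Mathematical Society, 2005.

\bibitem{St} E.~Strehle, \emph{Optimal execution in a multiplayer model of transient price impact}, arXiv:1609.00599.

\end{thebibliography}

\end{document}
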